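# Accelerating Convex Optimizers via Sketches: Nearly Optimal Memory in the Nuclear and $\ell_p$ Norms, $1<p\le2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated methods minimize an $L$-smooth convex function to accuracy $\varepsilon$ with about $N=\sqrt{LR^2/\varepsilon}$ gradient evaluations, where $R$ bounds the norm of a minimizer. They keep a dense sum of past gradients, even when a good model has a far shorter description. We show that this cost is avoidable for unconstrained problems with exact gradients.

For $n\times n$ matrices under the nuclear norm and any fixed $\delta>0$, our randomized optimizer uses $\tilde O(N^{1+\delta})$ gradient evaluations and $\tilde O(nN^{2+\delta})$ bits in total. For the $\ell_p$ norm on $\mathbb R^d$, with $1<p\le2$ fixed, it uses as many evaluations and $\tilde O(d^{2-2/p}N^{2+\delta})$ bits. Whenever these memory bounds are below the dimension and $N$ exceeds a constant, they are within $\tilde O(N^\delta)$ of the space needed to write down a solution. If gradients are read only through linear sketches, there is a threshold at $p=4/3$. Count-Sketches attain the optimal power of $d$ for $p\ge4/3$. For smaller $p$, no linear sketch does so in $d^{o(1)}$ evaluations.

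## 1 Introduction

Many large models have a compact form, such as a short list of coordinates or of rank-one matrices. Their optimizers often do not. Momentum accumulates gradients, and a sum of gradients can be dense and of full rank however simple the model is.

Spring, Kyrillidis, Mohan and Shrivastava [1] proposed keeping these accumulators in a Count-Sketch. Their aim was an optimizer that is as fast as the uncompressed one and much smaller than the model. Their experiments include momentum, but their theorem turns it off and has an error term due to the sketch. This leaves a basic question: *can an optimizer keep the accelerated rate with little more memory than its own output?*

The two standard methods each achieve half of this. Consider $n\times n$ matrices and a function that is smooth in the nuclear norm. Accelerated mirror descent takes $\tilde O(N)$ gradient evaluations and stores $n^2$ numbers [2]. The conditional gradient method stores $O(nN^2)$ numbers and takes $O(N^2)$ evaluations [3]. Recomputing the momentum from all earlier iterates at every step also costs $N^2$ evaluations.

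Our solution is an accelerated method whose momentum involves only a few past gradients. At any time it can evaluate those gradients again and sketch them with fresh randomness. For smooth convex functions with exact gradients, this gives nearly the accelerated rate in nearly the least possible memory, in the nuclear norm and in $\ell_p$ for $1<p\le2$. Almost all of the memory holds the model. The rest is smaller than the worst-case size of a solution by a factor of about $N$.

## 2 Sketches and the Memory-Limited Setting

**Problem:** Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_*$. For matrices, $d=n^2$. The function $f$ is convex on the whole space and satisfies $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$. It has a minimizer $x_*$ with $\|x_*\|\le R$. We seek any $x$ with $f(x)-f(x_*)\le\varepsilon$, and we assume $N=\sqrt{LR^2/\varepsilon}\ge2$.

**Memory:** As in [4], we count all bits kept between gradient evaluations, including the iterate. The oracle's own workspace is not counted. Evaluating a gradient again at an old point counts as a new evaluation.

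**Geometry:** Let $\psi=\frac12\|\cdot\|_*^2$. We assume that, for some $\Lambda\ge1$,

$$\psi(\theta+h)\le\psi(\theta)+\langle h,\nabla\psi(\theta)\rangle+\tfrac{\Lambda}{2}\|h\|_*^2. \tag{1}$$

Let $1/p+1/q=1$ with $1<p\le2$. Then (1) holds with $\Lambda=q-1$ for the $\ell_p$ and Schatten-$p$ norms [5]. We also use $\|\nabla\psi(\theta)\|=\|\theta\|_*$ and $\langle\theta,\nabla\psi(\theta)\rangle=2\psi(\theta)$.

**Count-Sketch Norm Estimate:** [6, 7] Take a Count-Sketch with four-wise independent hashing, width $O(\alpha^{-2})$ and depth $O(\log(1/\xi))$. The median of its squared row norms lies in $(1\pm\alpha)\|\theta\|_2^2$ with probability at least $1-\xi$.

**Samplers:** A *combination* is a vector $\theta=\sum_i\alpha_i\nabla f(x_i)$, specified by its coefficients and points. Its *mass* is
$$\Gamma=\gamma+\sum_i|\alpha_i|\,\|\nabla f(x_i)\|_*,$$
where $\gamma>0$ is a small fixed floor.

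A *$(\beta,V)$-sampler*, with $V\ge1$, has two operations. SETUP($\theta$) returns a number, the *seed*, which together with $\theta$ fixes a distribution. DRAW returns independent vectors $a$ from that distribution, called *atoms*. Their mean $z$ and second moment satisfy

$$\|z-\nabla\psi(\theta)\|\le\beta\Gamma,\qquad \mathbb E\|a\|^2\le V\Gamma^2. \tag{2}$$

Our atoms are multiples of coordinate vectors or rank-one matrices.

## 3 Intuition

**Sampling errors are cheap for the model:** A sum of independent errors raises a smooth function by the sum of their second moments. This can be far less than the squared norm of the total error, so the model tolerates aggressive sampling. The mirror map $\nabla\psi$ has no such tolerance in its argument. We therefore sample its output and never store its input.

**A long average can end in one gradient:** Keep a running average $w$ of gradients, and raise the averaging rate until it equals one at step $m$. At that moment $w$ is a single gradient, and the previous $m-1$ can be forgotten. If each step descends on $f_w=f-\langle w,\cdot\rangle$, the block acts like one step that is about $m^2$ times longer.

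**Blocks can be nested:** A block satisfies an inequality of the same form as a single step. We can therefore build blocks out of blocks, to depth $D$. The result makes $m^D$ steps and depends on at most $mD$ past gradients at any time.

## 4 Sketched Accelerated Optimizers

Rescale so that $L=R=1$. For $k=1,\dots,m$ and $h=0,\dots,D$, define

$$\tau_k=\frac{2}{m-k+2},\qquad P_k=\prod_{i<k}(1-\tau_i),\qquad a_k=\tau_kP_k,\qquad \eta_h=\frac1{2\Lambda}\Big(\frac{m^2}{16\Lambda}\Big)^h,$$

and let $\eta=\eta_D$. The remaining parameters are set in the Appendix.

> **Algorithm 1: DESCEND($h,x,w,b$)**
>
> 1. If $h=0$, let $z$ be the mean fixed by SETUP($\nabla f(x)-w$), and return $x-\mathrm{SAMPLE}(b+\eta_0z)$.
> 2. Otherwise set $w_1=w$. For $k=1,\dots,m$:
>    - Let $z_k$ be the mean fixed by SETUP($w_k-w$).
>    - $x\leftarrow\mathrm{DESCEND}\big(h-1,\;x,\;w_k,\;a_k(b+\eta_hz_k)\big)$.
>    - $w_{k+1}\leftarrow(1-\tau_k)w_k+\tau_k\nabla f(x)$.
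> 3. Return $x$.

> **Algorithm 2: Sketched Accelerated Optimizer**
>
> 1. Set $X_0=0$ and $c_j=\eta(1+1/H)^{j-J}$.
> 2. For $j=0,\dots,J-1$:
>    - Run SETUP on $\Theta_j=-\sum_{i<j}c_i\nabla f(X_{i+1})$.
>    - Let $\tilde z_j$ be the average of $s'$ atoms, drawn in batches of at most $s$.
>    - $X_{j+1}\leftarrow\mathrm{DESCEND}\big(D,\;X_j,\;0,\;(X_j-\tilde z_j)/(H+1)\big)$.
> 3. Return $X_J$.

The vectors $w_k$, $z_k$ and $\Theta_j$ are symbolic and are never formed. The argument of SAMPLE is a linear combination of $D+1$ symbolic means and the known vector $X_j-\tilde z_j$. SAMPLE replaces each mean by the average of $s$ fresh atoms and leaves the known vector unchanged.

Every atom is appended to one list, and this list is the model. Each iterate, past or present, is a linear combination of the listed atoms with coefficients that depend only on indices. Apart from the list, the optimizer holds only counters, seeds and the sampler's workspace.

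We use three samplers. In each, the seed $\nu$ is an estimate of $\|\theta\|_*$. A *pass* evaluates every gradient in the combination once.

**Coordinate Sampler ($\ell_p$):** Write $g_i=\nabla f(x_i)$. Choose $i$ with probability proportional to $|\alpha_i|\|g_i\|_q$, and then $j$ with probability proportional to $|g_{ij}|^q$. Let $\pi_j$ be the overall probability of $j$, and return

$$a=\frac{\operatorname{sign}(\theta_j)\,|\theta_j|^{q-1}}{\nu^{q-2}\,\pi_j}\;\mathbf e_j. \tag{3}$$

**Count-Sketch Sampler ($\ell_p$):** Split the coordinates in half and estimate the squared $\ell_2$ norm of $\theta$ on each half with fresh Count-Sketches. Choose a half in proportion to the estimates, and repeat until one coordinate $j$ remains. Return (3), where $\pi_j$ is the product of the probabilities used.

**Rank-One Sampler (Schatten-$p$, $q$ even):** The matrix $\theta(\theta^\top\theta)^{q/2-1}$ is a product of $q-1$ factors. Write it as $UW^\top$, where $U$ is the product of the first $q/2$. For a uniformly random sign vector $u$, return $a=(Uu)(Wu)^\top/\nu^{q-2}$.

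## 5 Theoretical Analysis

All results concern the problem of Section 2. The first reduces acceleration to sampling from short combinations. Let

$$\chi=2\Lambda\exp\sqrt{\ln N\cdot\ln(2\Lambda)}.$$

**Theorem 5.1.** *Assume (1). There are an absolute constant $C$ and a choice of parameters with $1/\beta\le\chi^C$ such that, given any $(\beta,V)$-sampler, Algorithm 2 satisfies*
$$\mathbb Ef(X_J)-f(x_*)\le\varepsilon/100.$$
*It makes at most $N\chi^C$ calls to SETUP and draws at most $N\chi^C$ batches of at most $NV\chi^C$ atoms each. Every combination involves at most $\chi^C$ gradients, and at most $\chi^C$ seeds are in use at once.*

Define $M$ as follows.

| Norm | $M$ |
|---|---|
| Nuclear norm on $n\times n$ matrices | $n$ |
| Schatten-$p$ norm, $q$ a fixed even integer | $n^{1+2/q}$ |
| $\ell_p$ norm on $\mathbb R^d$, fixed $1<p\le2$ | $d^{2/q}$ |

Below, $\tilde O$ hides a constant and a power of $\log d$, both depending only on $p$ and $\delta$.

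**Theorem 5.2.** *Fix $\delta>0$.*

*(a) For each norm in the table, Algorithm 2 finds an $\varepsilon$-optimal point with probability at least $0.9$, using $\tilde O(N^{1+\delta})$ gradient evaluations. The model takes $\tilde O(MN^{2+\delta})$ bits, and all other state takes $\tilde O(MN^{1+\delta})$ bits. In the matrix cases, gradients and their transposes are only multiplied by vectors.*

*(b) In $\ell_p$, the same bounds hold when gradients are read only through Count-Sketches and single coordinates, with $M$ replaced by $d^{\max\{2/q,\,1-2/q\}}$ and memory counted in real numbers.*

**Theorem 5.3.** *There is an absolute constant $N_0$ such that the following hold for $N\ge N_0$ and for randomized algorithms that succeed with probability $2/3$ on every instance.*

*(a) Take any norm in the table and suppose $MN^2\le d$. If the output is decoded from a string of $B$ bits, then $B\ge MN^2/40-1$, whatever the number of evaluations.*

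*(b) In $\ell_p$, suppose that each of $T\ge1$ evaluations reveals only $f(x)$ and $r$ adaptively chosen real linear measurements of $\nabla f(x)$. Then $r+1\ge c_p\,d^{1-2/q}/T^{10}$ for some $c_p>0$.*

The proofs are in the Appendix. For comparison, accelerated mirror descent uses $O(\sqrt\Lambda\,N)$ evaluations and $\Theta(d)$ real numbers [2]. For deterministic methods on high-dimensional $\ell_p$ and Schatten balls, that rate is optimal up to logarithms [8].

**Discussion:** Theorems 5.2(a) and 5.3(a) determine the memory needed for a nearly accelerated rate, up to $\tilde O(N^\delta)$, throughout the range $MN^2\le d$. Outside that range the dense method already fits the memory bound.

The two exponents in Theorem 5.2(b) cross at $p=4/3$, where both equal $1/2$. For $p\ge4/3$, Count-Sketches achieve the power of $d$ needed to store the model. For $p<4/3$, Theorem 5.3(b) shows that the larger power is necessary for every linear sketch when $T=d^{o(1)}$. The coordinate sampler avoids this barrier because it reads each gradient nonlinearly.

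The iterates depend on earlier sketches, so a guarantee for a fixed input vector would not apply to a reused sketch. Our optimizer draws each sketch after its input is determined.

## 6 Related Work

**Compressed Optimizers:** Count-Sketch optimizers [1] and Adafactor [9] shrink the auxiliary variables of a dense model in stochastic, non-convex training. Our setting is narrower, and our memory bounds include the model.

**Sparse and Low-Rank Iterates:** Conditional gradient methods [3] and their sketched versions [10] use little memory at the unaccelerated rate. Conditional gradient sliding [11] is accelerated when smoothness is Euclidean. A function that is $L$-smooth in the nuclear norm can have Euclidean smoothness $nL$. Acharya et al. [12] sparsify unaccelerated mirror descent with $\ell_q$-bounded gradients. The sparsity they require grows as the $(2q-2)$-th power of the number of sparsifications.

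**Sampling:** Replacing a vector by an average of random atoms is Maurey's argument [13]. Multi-pass $\ell_2$ sampling is standard [14]. The rank-one sampler is a polynomial analogue of the sketch of Carmon et al. [15], whose online algorithm multiplies by the sum of all past matrices.

**Acceleration:** The increasing rates $\tau_k$ are modeled on methods that minimize the gradient norm [16, 17]. The outer loop follows linear coupling [18], and the tree of saved positions resembles checkpointing [19]. What we add is an inequality that survives nesting and sampling (Lemma A.1).

**Lower Bounds:** Nonsmooth problems at high accuracy have a trade-off between memory and evaluations [20, 21]. Theorem 5.3(b) combines the usual randomized chain construction [22] with an adaptive sensing argument in the style of [23].

| Nuclear norm, logarithms omitted | Evaluations | Memory |
|---|---|---|
| Accelerated mirror descent | $N$ | $n^2$ |
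| Conditional gradient | $N^2$ | $nN^2$ |
| Algorithm 2 | $N^{1+\delta}$ | $nN^{2+\delta}$ |
| Lower bound for $N_0^2\le N^2\le n$ | any | $nN^2$ |

## 7 Conclusion and Future Work

For unconstrained smooth convex problems with exact gradients, sketched momentum nearly retains the accelerated rate in the norms above, with memory close to the size of a solution. The method relies on evaluating old gradients again, and our analysis does not cover noisy gradients or constraints. We have not removed the factor $N^\delta$, treated the remaining Schatten norms, or run experiments.

## A Appendix

**Standard Facts:** For the upper bounds, take $L=R=1$. Write $\mathcal B(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Convexity and smoothness on the whole space give

$$\tfrac12\|\nabla f(y)-\nabla f(x)\|_*^2\le\mathcal B(y,x)\le\tfrac12\|y-x\|^2. \tag{4}$$

Let $e=\sum_i\zeta_i$ be a sum of martingale differences, and let $x$ be fixed beforehand. Adding the terms one at a time gives

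$$\mathbb Ef(x\pm e)-f(x)=\mathbb E\,\mathcal B(x\pm e,x)\le\tfrac12\sum_i\mathbb E\|\zeta_i\|^2. \tag{5}$$

We call the right side the *cost* of $e$. By (2), replacing $cz$ with $c$ times the average of $s$ atoms has conditional cost at most $2c^2V\Gamma^2/s$. By induction, all iterates have finite second moments.

**Parameters:** From $P_k=\frac{(m-k+1)(m-k+2)}{m(m+1)}$ we obtain

$$\sum_ka_k=1,\qquad a_k\le\frac2m,\qquad \frac{a_k^2}{P_k}=\tau_k^2P_k\le\frac4{m^2},\qquad\sum_k\frac1{P_k}=m^2. \tag{6}$$

Let $D=\lceil\sqrt{\ln N/\ln(16\Lambda)}\,\rceil$. Let $m$ be the least integer with $m\ge16\Lambda$ and $\eta\ge N^2$. Set

$$T=m^D,\qquad K=12m^3D(16\Lambda)^D,\qquad H=16(D+1)m\sqrt K,\qquad J=\lceil2H\ln(H\eta)\rceil,$$

$$\beta=\frac1{4J},\qquad\gamma=\frac1{2J\eta},\qquad s=\lceil64(D+1)mTKV\rceil,\qquad s'=\lceil8J^2\eta V\rceil.$$

Either $m=\lceil16\Lambda\rceil$ or $m\le8\sqrt\Lambda\,(\sqrt{2\Lambda}N)^{1/D}$. Hence $m,K,H,J\le\chi^{O(1)}$ and $\sqrt\eta\le T\le N\chi^{O(1)}$. Also $J\ge H\ge512\Lambda$.

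### Proof of Theorem 5.1

Let $G_j=\nabla f(X_{j+1})$ and $F_j=\mathbb Ef(X_j)-f(x_*)$. Let $z_j$ be the mean of the atoms for $\Theta_j$, and let $\Gamma_j$ be the mass of $\Theta_j$.

Apply Lemma A.1 below to round $j$, conditionally on everything before its call to DESCEND. With $b=(X_j-\tilde z_j)/(H+1)$, it gives $X_{j+1}=X_j-b-Y-e$ and a variable $S^{(j)}\ge0$.

We move the sampling errors into the comparison point $x^\circ=x_*+(\tilde z_j-z_j)-e$. By (5) and Lemma A.1(iii),

$$\mathbb Ef(x^\circ)\le f(x_*)+\frac{2V}{s'}\mathbb E\Gamma_j^2+\frac1{32}\mathbb ES^{(j)}.$$

Since $X_{j+1}-x^\circ=Hb-Y+z_j-x_*$, convexity gives

$$f(X_{j+1})-f(x^\circ)\le H\langle G_j,b\rangle-\langle G_j,Y\rangle+\langle G_j,z_j-x_*\rangle.$$

Lemma A.1(i) bounds the expectation of the first term. By Lemma A.1(ii), the second is at most $\frac H{16}(\eta\|G_j\|_*^2+S^{(j)})$. Therefore

$$(H+1)F_{j+1}-HF_j\le\mathbb E\Big[\langle G_j,z_j-x_*\rangle-\frac H4\eta\|G_j\|_*^2-\frac H8S^{(j)}+\frac{2V}{s'}\Gamma_j^2\Big]+H\eta\gamma^2. \tag{7}$$

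Put $Q=\sum_jc_j^2\|G_j\|_*^2$ and $\bar\Gamma=\gamma+\sum_jc_j\|G_j\|_*$, with sums over $j<J$. Then $\Gamma_j^2\le\bar\Gamma^2\le2\gamma^2+2JQ$. Summing (1) along the $\Theta_j$ and using $\langle\Theta_J,x_*\rangle\le\psi(\Theta_J)+\frac12$ gives

$$\sum_jc_j\langle G_j,\nabla\psi(\Theta_j)-x_*\rangle\le\frac12+\frac\Lambda2Q.$$

Multiply (7) by $c_j\le\eta$ and sum. The left side telescopes, because $(H+1)c_j=Hc_{j+1}$. The bias of the $z_j$ and the sampling terms contribute at most

$$\Big(\beta+\frac{2J\eta V}{s'}\Big)\bar\Gamma^2\le\frac{\bar\Gamma^2}{2J}\le\gamma^2+Q.$$

The negative gradient terms sum to at most $-HQ/4$. We conclude that

$$H\eta F_J+\frac H8\sum_jc_j\mathbb ES^{(j)}+\mathbb EQ\le Hc_0F_0+\frac12+\gamma^2+JH\eta^2\gamma^2\le\frac32, \tag{8}$$

using $Hc_0\le1$ and $F_0\le\frac12$. As $\eta\ge1/\varepsilon$, this gives $F_J\le\varepsilon/100$.

Each round makes at most $3T+1$ calls to SETUP and draws $(D+1)T+\lceil s'/s\rceil$ batches of at most $s$ atoms. At most $D+2$ seeds are in use. By Lemma A.3, each combination has at most $\max\{mD,J\}$ gradients. The stated counts follow. ∎

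### Proof of Theorem 5.2

The samplers use estimates that fail with probability at most $\xi$. We analyze the process in which each estimate is drawn conditionally on being accurate. For $\xi=(dN\chi)^{-O(q)}$, this process can be coupled with the real one so that they agree with probability $0.99$.

Except when a sampler is set to return zero, its mean is $z=(\|\theta\|_*/\nu)^{q-2}\nabla\psi(\theta)$. The bias condition therefore holds if $\|\theta\|_*^q/\nu^q\in1\pm\beta$. If $\nu=0$, the sampler returns zero.

**Coordinate Sampler.** Let $\Gamma_0=\Gamma-\gamma$, which we may assume positive. Jensen's inequality gives $|\theta_j|^q\le\Gamma_0^q\pi_j$. For $j\sim\pi$, the variable $|\theta_j|^q/\pi_j$ thus lies in $[0,\Gamma^q]$ and has mean $\|\theta\|_q^q$. Let $\nu^q$ be the average of $O(\beta^{-2q-2}\log(1/\xi))$ copies. By Hoeffding's inequality, its error is at most $\frac\beta8(\beta\Gamma)^q$.

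If $\nu^q<(\beta\Gamma)^q/2$, then $\|\theta\|_q\le\beta\Gamma$, and the sampler returns zero. Otherwise $\|\theta\|_q^q/\nu^q\in1\pm\beta/4$, and Hölder's inequality gives

$$\mathbb E\|a\|^2\le\frac{\Gamma^q\sum_j|\theta_j|^{q-2}}{\nu^{2q-4}}\le\frac{\Gamma^qd^{2/q}\|\theta\|_q^{q-2}}{\nu^{2q-4}}\le4\beta^{2-q}d^{2/q}\Gamma^2.$$

A batch takes three passes: one for the norms, one for reservoir sampling, and one to read the sampled coordinates. Its workspace is $O(1)$ numbers per atom and per gradient.

**Count-Sketch Sampler.** Use relative accuracy $1/(4\lceil\log_2d\rceil)$ at every split. Regard the estimates for all splits as drawn in advance, separately for each atom. They define a distribution with $\pi_j\ge\theta_j^2/(2\|\theta\|_2^2)$, so (3) has the required mean.

Normalize $\|\theta\|_q=1$. Then $\|\theta\|_2^2\le d^{1-2/q}$ and $\sum_j|\theta_j|^{2q-4}\le d^{\max\{0,\,4/q-1\}}$. The estimator $|\theta_j|^q/\pi_j$ has mean one and second moment at most $2d^{1-2/q}$. A median of means over $O(d^{1-2/q}\beta^{-2}\log(1/\xi))$ draws gives $\nu^q\in1\pm\beta/2$. Hence

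$$\mathbb E\|a\|^2\le\frac{2\|\theta\|_2^2\sum_j|\theta_j|^{2q-4}}{\nu^{2q-4}}\le8d^{\max\{2/q,\,1-2/q\}}.$$

By linearity, a sketch of $\theta$ is accumulated in one pass. A batch takes $O(\log d)$ passes and $O(\log^2d\,\log(1/\xi))$ counters per atom.

**Rank-One Sampler.** We have $\|U\|_F^2=\|\theta\|_*^q$ and $\|W\|_F^2\le n^{2/q}\|\theta\|_*^{q-2}$. For a sign vector, $\mathbb E\|Uu\|_2^2=\|U\|_F^2$ and $\mathbb E\|Uu\|_2^4\le3\|U\|_F^4$, and likewise for $W$. A median of means of $O(\beta^{-2}\log(1/\xi))$ values $\|Uu\|_2^2$ gives $\nu^q$ to relative accuracy $\beta/2$. By Cauchy–Schwarz,

$$\mathbb E\|a\|^2\le3\|U\|_F^2\|W\|_F^2/\nu^{2q-4}\le12n^{2/q}\Gamma^2.$$

A batch takes at most $q$ passes of matrix-vector products and $O(n)$ numbers per atom. For the nuclear norm, take $q=2\lceil\log_2n\rceil$. Then $n^{2/q}\le2$, the function is $2L$-smooth in the Schatten-$p$ norm, and $x_*$ still has norm at most $R$.

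**Counting Bits.** By (8), Lemma A.1(iv) and $c_0\ge(H\eta)^{-3}$, all masses are at most $(N\chi)^{O(1)}$ with probability $0.99$. The algorithm may give up otherwise. All masses are at least $\gamma=(N\chi)^{-O(1)}$.

For part (a), let the samplers also return zero when $\nu<\beta\gamma/2$. Let the coordinate sampler return zero when $\pi_j<(dN\chi)^{-C'q}$, for a large constant $C'$. Since $|\theta_j|\le\Gamma\pi_j^{1/q}$, the dropped coordinates contribute at most $\beta\gamma$ to the mean. The remaining arithmetic can be done with $O(q\log(dN\chi))$-bit numbers. These changes leave the atoms independent and identically distributed given the seed. They add $O(\beta\gamma)$ to the bias and multiply $V$ by a constant. Running the samplers at a constant fraction of $\beta$ restores (2).

Finally, $\Lambda=O(\log d)$ in all cases, so every fixed power of $\chi$ is $\tilde O(N^\delta)$. Theorem 5.1 and Markov's inequality complete the proof. ∎

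### Proof of Theorem 5.3

**(a)** Let $\sigma\in\{\pm1\}^d$ be uniform. With probability at least $0.9$, $\|\sigma\|_*\le\kappa:=C_0\sqrt M$ for an absolute constant $C_0\ge1$. This is immediate in $\ell_p$. For matrices it follows from the standard $O(\sqrt n)$ bound on the operator norm of a sign matrix.

On this event,
$$f(x)=\tfrac14\|x\|_2^2+\tfrac14\big(1-\langle\sigma,x\rangle/\kappa\big)^2$$
is convex and $1$-smooth, where $\|\cdot\|_2\le\|\cdot\|$ is the Euclidean or Frobenius norm. Its minimizer is $x_*=\kappa\sigma/(\kappa^2+d)$, and $f(x_*)\le\kappa^2/(4d)$. Since $\|\sigma\|\le d/\sqrt M$, we have $\|x_*\|\le C_0$.

Take $\varepsilon=C_0^2/N^2$. The hypotheses give $\kappa^2/d\le\varepsilon\le1/20$. An $\varepsilon$-optimal point thus has $f(x)\le5\varepsilon/4$, so $\|x\|_2^2\le5\varepsilon$ and $\langle\sigma,x\rangle\ge\kappa/2$. By Hoeffding's inequality, a fixed $x$ has these properties with probability at most $e^{-\kappa^2/(40\varepsilon)}=e^{-MN^2/40}$. For each value of the decoder's randomness there are at most $2^B$ outputs. Hence $2^Be^{-MN^2/40}\ge0.6$.

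**(b)** Treat the output as query number $k=T+1$. Put $\lambda=1/(17k^3)$ and $\varrho(x)=\sqrt{1+\|x\|_2^2}$. For a $k\times d$ matrix $A$ with rows $A_i$, define

$$y_i(x)=\langle A_i,x\rangle+(k+1-i)\lambda\varrho(x),\qquad\varphi(y)=\max_{\pi}\Big\{\langle\pi,y\rangle-\frac\lambda8\|\pi\|_2^2\Big\},$$

where $\pi$ ranges over probability vectors. The maximizer $\nabla\varphi(y)$ is $4/\lambda$-Lipschitz in $\ell_2$ and is supported on indices with $y_i\ge\max_jy_j-\lambda/4$.

Let $f_A(x)=\omega(\varphi(y(x)))$. Here $\omega(t)$ is zero for $t\le-1$, equals $(t+1)^2/2$ on $[-1,0]$, and equals $t+1/2$ for $t\ge0$. The function $f_A$ is convex. Let $A^0$ have independent $\mathcal N(0,\sigma^2)$ entries, with $\sigma=\lambda/(20k\sqrt q\,d^{1/q})$. Obtain $A^j$ by adding one to each entry of column $j$.

*The planted instances are valid.* Since $\mathbb E\|A^0_i\|_q\le\sigma\sqrt q\,d^{1/q}$, all rows satisfy $\|A_i^0\|_q\le k\lambda$ with probability at least $0.95$. For $A^0$, each $y_i$ is then $2k\lambda$-Lipschitz and $k\lambda$-smooth. So $\varphi\circ y$ has smoothness at most $(4/\lambda)k(2k\lambda)^2+k\lambda\le1$.

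Passing to $A^j$ adds the linear function $x_j$ to $\varphi\circ y$, and the sum is $2$-Lipschitz. Thus $f_{A^j}$ is $5$-smooth, and it attains its minimum of zero at $-2\mathbf e_j$. If $N\ge9$, the output has $f_{A^j}\le1/4$ with probability at least $0.63$.

*The algorithm fails on $A^0$.* Consider a simulation that answers query $t$ using only rows $1,\dots,t$. Its query $x_t$ is independent of rows $t,\dots,k$. By Chebyshev's inequality, with probability at least $0.96$ we have $|\langle A^0_i,x_t\rangle|\le\lambda\varrho(x_t)/4$ for all pairs $i\ge t$. On this event $y_t(x_t)-y_i(x_t)\ge\lambda/2$ for $i>t$, so the simulated answers are the true ones. Also $\varphi(y(x_k))\ge y_k(x_k)-\lambda/8>0$, so the output has $f_{A^0}\ge1/2$.

*The two cases are hard to distinguish.* The answers and the final value are determined by products $Av$ for at most $k(r+1)$ adaptively chosen vectors $v$. We may orthonormalize these vectors as they are chosen. Each product then adds $k\,\mathbb E_0v_j^2/(2\sigma^2)$ to the Kullback–Leibler divergence between the transcripts under $A^0$ and $A^j$. Averaged over $j$, the divergence is at most $k^2(r+1)/(2\sigma^2d)$.

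The total variation distance is at least $0.59$ for every $j$. Pinsker's inequality gives $r+1\ge\sigma^2d/k^2$, which is the claim. ∎

### Lemmas

**Lemma A.1.** *Fix vectors $x$ and $b$. Let $x^+=\mathrm{DESCEND}(D,x,0,b)$ and $g=\nabla f(x^+)$. There are a random variable $S\ge0$ and a decomposition $x^+=x-b-Y-e$ such that:*

*(i) $\mathbb E[f(x)-f(x^+)]\ge\mathbb E\big[\langle g,b\rangle+\frac\eta2\|g\|_*^2+\frac14S\big]-\eta\gamma^2$.*

*(ii) $\|Y\|\le\frac H8\sqrt{\eta S}$.*

*(iii) $e$ is a sum of martingale differences with cost at most $\mathbb ES/32$.*

*(iv) Every mass in the call is at most $\sqrt{2\Lambda KS}$.*

*Proof.* The recursive calls form an $m$-ary tree with leaves at height $0$. Write $vk$ for the $k$-th child of $v$. Node $v$ has input point $x_v$, output point $x_v^+$, and arguments $w_v,b_v$. Define

$$\rho_v=\nabla f(x_v^+)-w_v,\qquad\Delta_v=f_{w_v}(x_v)-f_{w_v}(x_v^+).$$

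Give the root weight $1$ and set $\mu_{vk}=\mu_v/P_k$, so all weights are at least $1$. With sums over the nodes of height $h$, put

$$S_h=\sum_v\mu_v\eta_h\|\rho_v\|_*^2,\qquad I_h=\sum_v\mu_v\langle\rho_v,b_v\rangle,\qquad S=\eta\gamma^2+\eta_0\|\nabla f(x)\|_*^2+\sum_{h<D}S_h.$$

Each node $u=vk$ has a mean $z_u$ for the combination $\theta_u=w_u-w_v$. Each leaf $t$ also has a mean $z'_t$ for $\theta'_t=\nabla f(x_t)-w_t$. Lemma A.3 bounds their masses by numbers $\Gamma_u$ satisfying

$$\sum_{u\text{ of height }j}\mu_u\eta_j\Gamma_u^2\le KS\qquad(0\le j<D). \tag{9}$$

This proves (iv).

**One leaf.** The update is $x_t^+=x_t-b_t-\eta_0z'_t-e_t$, where $e_t$ is the sampling error. Let $\hat x=x_t-e_t$ and $E_t=\mathcal B(\hat x,x_t)$. Expanding $f_{w_t}(\hat x)$ around $x_t$ and around $x_t^+$ gives

$$\Delta_t=\langle\theta'_t,e_t\rangle-E_t+\langle\rho_t,b_t+\eta_0z'_t\rangle+\mathcal B(\hat x,x_t^+).$$

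Since $\rho_t-\theta'_t=\nabla f(x_t^+)-\nabla f(x_t)$, two uses of (4) give $\mathcal B(\hat x,x_t^+)\ge\frac14\|\rho_t-\theta'_t\|_*^2-E_t$. By (1),

$$\langle\rho_t,\nabla\psi(\theta'_t)\rangle\ge\psi(\rho_t)+\psi(\theta'_t)-\tfrac\Lambda2\|\rho_t-\theta'_t\|_*^2.$$

As $\eta_0\Lambda/2=1/4$, the squared differences cancel:

$$\Delta_t\ge\langle\rho_t,b_t\rangle+\tfrac{\eta_0}2\big(\|\rho_t\|_*^2+\|\theta'_t\|_*^2\big)-\eta_0\beta\|\rho_t\|_*\Gamma_t+\langle\theta'_t,e_t\rangle-2E_t. \tag{10}$$

By (9) and Cauchy–Schwarz, the bias terms, weighted by $\mu_t$, sum to at most $\beta\sqrt K\,S$.

**One level.** Let $v$ have height $h\ge1$. We have $\theta_{v1}=0$ and $\theta_{v(k+1)}-\theta_{vk}=\tau_k\rho_{vk}$. Since $\tau_m=1$, this sequence ends at $\theta_{v(m+1)}=\rho_v$. Also $\mu_{vk}a_k=\mu_v\tau_k$, so

$$\sum_k\mu_{vk}\langle\rho_{vk},b_{vk}\rangle=\mu_v\langle\rho_v,b_v\rangle+\mu_v\eta_h\sum_k\langle\theta_{v(k+1)}-\theta_{vk},z_{vk}\rangle.$$

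With $\nabla\psi(\theta_{vk})$ in place of $z_{vk}$, (1) bounds the last sum below by $\psi(\rho_v)-\frac\Lambda2\sum_k\tau_k^2\|\rho_{vk}\|_*^2$. By (6), $\frac\Lambda2\mu_v\eta_h\tau_k^2\le\frac18\mu_{vk}\eta_{h-1}$. Since $a_k\eta_h\le m\eta_{h-1}$, (9) bounds the total bias on this level by $\beta m\sqrt K\,S$. Therefore

$$I_{h-1}\ge I_h+\tfrac12S_h-\tfrac18S_{h-1}-\beta m\sqrt K\,S. \tag{11}$$

**Sampling errors.** Let $u=vk$ have height $j$. The mean $z_u$ enters the update of each leaf $t$ below $u$ with a coefficient $c_{t,u}$. This coefficient is $\eta_{j+1}$ times the product of the factors $a_i$ on the path from $v$ to $t$. By (6),

$$\sum_{t\text{ below }u}\mu_tc_{t,u}^2\le\mu_ua_k^2(4/m)^j\eta_{j+1}^2\le mT\mu_u\eta_j.$$

Likewise $z'_t$ has coefficient $\eta_0$, and $\mu_t\eta_0^2\le mT\mu_t\eta_0$. All atoms are fresh, so costs add. Applying (9) to the $D+1$ families of means gives

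$$\sum_t\mu_t\operatorname{cost}(e_t)\le\frac{2V}s(D+1)mTK\,\mathbb ES\le\frac{\mathbb ES}{32}.$$

This proves (iii) for $e=\sum_te_t$. By (5), it also gives $2\sum_t\mu_t\mathbb EE_t\le\mathbb ES/16$.

**Summing.** Lemma A.2 gives $f(x)-f(x^+)\ge\sum_t\mu_t\Delta_t$. Insert (10), and then (11) for $h=1,\dots,D$. The terms $\langle\theta'_t,e_t\rangle$ have mean zero. The first leaf has weight one and $\theta'_t=\nabla f(x)$. The total bias is at most $(D+1)\beta m\sqrt K\,S\le S/16$. Thus

$$\mathbb E[f(x)-f(x^+)]\ge\mathbb E\Big[I_D+\tfrac12S_D+\tfrac38(S-\eta\gamma^2)-\tfrac18S\Big].$$

Since $I_D=\langle g,b\rangle$ and $S_D=\eta\|g\|_*^2$, this proves (i).

**Displacement.** Because $\sum_ka_k=1$, the updates sum to $b+Y+e$, where

$$Y=\sum_t\eta_0z'_t+\sum_{j<D}\;\sum_{u=vk\text{ of height }j}a_k\eta_{j+1}z_u.$$

Each mean has norm at most $2\Gamma_u$. There are $m^{D-j}$ nodes of height $j$, and $m^{D-j}\eta_j\le\eta$ because $m\ge16\Lambda$. By (9) and Cauchy–Schwarz, each of the $D+1$ families contributes at most $2m\sqrt{\eta KS}$. This proves (ii). ∎

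**Lemma A.2.** *Every internal node satisfies $\Delta_v\ge\sum_k\Delta_{vk}/P_k$.*

*Proof.* Let $\Phi_k=f_{w_{vk}}(x_{vk})-f_{w_{vk}}(x_v^+)$, so that $\Phi_1=\Delta_v$ and $\Phi_m=\Delta_{vm}$. For $k<m$, put $g=\nabla f(x_{v(k+1)})$. Then $f_{w_{v(k+1)}}=(1-\tau_k)f_{w_{vk}}+\tau_kf_g$, and $x_{v(k+1)}$ minimizes $f_g$. Hence $\Phi_{k+1}\le(1-\tau_k)(\Phi_k-\Delta_{vk})$. Divide by $P_{k+1}$ and sum. ∎

**Lemma A.3.** *Each combination in Algorithm 1 involves at most $mD$ gradients, and the masses have upper bounds $\Gamma_u$ that satisfy (9).*

*Proof.* Let $\mathcal C(u)$ consist of the earlier siblings of $u$ and of its ancestors. Then $|\mathcal C(u)|\le mD$. By induction, $w_u$ is a convex combination of zero and the gradients $\nabla f(x_c^+)$ for $c\in\mathcal C(u)$. It is also a sum of the $\rho_c$ for $c\in\mathcal C(u)$, with coefficients in $[0,1]$.

For $c\in\mathcal C(u)$ we have $\mathcal C(c)\subseteq\mathcal C(u)\setminus\{c\}$. Hence each of these gradients has norm at most $\sum_{c\in\mathcal C(u)}\|\rho_c\|_*$. Every leaf $t$ except the first has input $x_c^+$ for some $c\in\mathcal C(t)$. We may therefore take

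$$\Gamma_u=\gamma+2\sum_{c\in\mathcal C(u)}\|\rho_c\|_*,$$

adding $\|\nabla f(x)\|_*$ for the first leaf. This gives $\Gamma_u^2\le3\gamma^2+12mD\sum_c\|\rho_c\|_*^2$, plus $3\|\nabla f(x)\|_*^2$ for the first leaf.

Fix a height $j$. A node $c$ of height $i\ge j$ belongs to $\mathcal C(u)$ only if $u$ lies below the parent of $c$. By (6), these nodes $u$ satisfy

$$\sum_u\mu_u\eta_j\le\mu_c\,m^{2(i+1-j)}\eta_j=m^2(16\Lambda)^{i-j}\mu_c\eta_i.$$

The same sum over all nodes of height $j$ equals $m^{2(D-j)}\eta_j\le(16\Lambda)^D\eta$. Combining these bounds proves (9) with $K=12m^3D(16\Lambda)^D$. ∎
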